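# Max-Margin Markov Networks of Unknown Structure: A Conditionally Tight $\ell^{\Theta(k)}$ Time Bound for Treewidth $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a pairwise Markov network of treewidth $k$ on $\ell$ binary labels separates the data with an inverse-polynomial margin. When its graph is known, learning takes time $2^{O(k)}\mathrm{poly}(\ell)$. We study the cost of not knowing the graph. A perceptron over a linear relaxation learns in time $\ell^{O(k)}$. Our main result is a matching conditional lower bound, which holds for every kind of predictor, with all labels observed and no noise. It assumes that Goldreich's random local function is one-way, and that detecting a dense $k$-vertex pattern planted in a sparse random hypergraph on $n$ vertices takes time $n^{\Omega(k)}$. Under these assumptions, even predicting 51% of the labels takes time $\ell^{\Omega(k)}$. Under subexponential hardness of Learning With Errors, we also rule out polynomial-time learning for the sum of a spanning tree and a network of logarithmic treewidth, although the same instances are easy once the graphs are given.

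## 1 Introduction

Finding a tree-structured max-margin predictor that fits a training set is $\mathcal{NP}$-hard [3]. A learner, however, is judged by its predictions and never has to name a tree. Marchand, Su, Morvant, Rousu and Shawe-Taylor [1] use this freedom. They train an ensemble of random spanning trees, and they single out as a benefit that the output graph need not be known in advance. This paper asks how far that benefit extends. If some tractable network separates the data with a margin, can we predict as efficiently as if we had been told its graph?

We first show that the missing graph costs few examples. One algorithm competes with every network of treewidth $k$, and makes $O(\gamma^{-2}\log \ell)$ mistakes at margin $\gamma$. Its running time is $\ell^{O(k)}$, against $2^{O(k)}\mathrm{poly}(\ell)$ for a known graph. We then prove that this gap is unavoidable, assuming the one-wayness of random local functions and the hardness of detecting small planted hypergraphs. Finally, we obtain a superpolynomial gap for ensembles of two networks from a lattice assumption.

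The difficulty in the lower bound is that a fully observed pairwise network has little room to hide anything. Every intermediate value it computes is a label, and every label appears in the training set. With a hard margin, the network must also determine each of these labels uniquely. We construct data that can be generated without knowing the network, and in which every label is nevertheless determined by small hidden pieces of it.

We work in the max-margin framework of [2]. The hardness results of Meshi et al. [3] for trees, and of Srebro [4] for likelihood at bounded treewidth, concern learners that must output the graph. Theorem 2 below shows that the first of these does not extend to unrestricted predictors at inverse-polynomial margin. Lower bounds from sparse parities [15] use factors of high order, whereas ours are pairwise. Our upper bound combines known tools: relaxed perceptrons [5], exactness of local relaxations at bounded treewidth [6], and group-norm updates [7, 8]. The lower bounds are the contribution. The use of a small planted set as a trapdoor for a local function is due to Applebaum, Barak and Wigderson [9], who derived public-key encryption and the hardness of learning juntas from it. Amplification by embedding into a larger random instance follows an idea of Hirahara and Shimizu [13].

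## 2 Definitions and Assumptions

Outputs are multilabels $\mathbf y\in\{0,1\}^\ell$. An input $x$ is presented as a rational vector $\varphi(x)$ with $\|\varphi(x)\|\le1$. The feature vector of a pair $e=(i,j)$ is
$$\phi_e(x,\mathbf y)=\varphi(x)\otimes\psi(y_i,y_j),$$
where $\psi\in\mathbb R^4$ is the indicator of the pair of values. For a graph $H$ on the labels with $|H|$ edges, let $\hat\phi_H=|H|^{-1/2}(\phi_e)_{e\in H}$.

An *ensemble of width $k$* consists of graphs $H_1,\dots,H_T$ of treewidth at most $k$ and weights with $\sum_t\|\mathbf w_t\|^2\le1$. Its score and margin are
$$F=\sum_t F_t,\qquad F_t=\frac{\langle \mathbf w_t,\hat\phi_{H_t}\rangle}{\sqrt T},\qquad \Gamma(x,\mathbf y)=\min_{\mathbf y'\ne \mathbf y}\,[F(x,\mathbf y)-F(x,\mathbf y')].$$
For spanning trees, these are the conical combinations of [1]. A *single network* is the case $T=1$.

Distributions $\mathbf Q=(Q_1,\dots,Q_T)$ on multilabels are *consistent* if they have the same one-label marginals. Let $\pi(\mathbf Q,\mathbf y)=\max_i Q_1(y_i'\ne y_i)$. The *hinge loss* at scale $\gamma$ is
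$$\mathcal L^\gamma(x,\mathbf y)=\max_{\mathbf Q\text{ consistent}}\Big[\pi(\mathbf Q,\mathbf y)-\frac1\gamma\sum_t\Big(F_t(x,\mathbf y)-\mathop{\mathbf E}_{\mathbf y'\sim Q_t}F_t(x,\mathbf y')\Big)\Big].\tag{1}$$

For a single network the maximum is attained at a point mass, so (1) is the usual hinge loss $\max(0,1-\Gamma/\gamma)$. For $T>1$ it is a relaxed version that upper-bounds the usual loss. An ensemble *separates* a distribution $D$ at scale $\gamma$ if (1) vanishes on the support of $D$. This implies $\Gamma\ge\gamma$ on the support, and for a single network the two conditions are equivalent.

**Learners.** A *weak learner* for a class of ensembles is a randomized algorithm that receives independent examples from $D$ and one fresh input, and outputs a multilabel. Inputs have dimension at most $\ell$ and entries of $O(\log\ell)$ bits. Whenever some member of the class separates $D$ at scale $\ell^{-2}$, the expected fraction of wrong labels must be at most $0.49$. Running time includes both training and prediction. A learner with expected 0/1 loss at most $0.49$ is in particular a weak learner.

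**Local functions.** Fix integers $\alpha\ge2$ and $d\ge2\alpha+18$, and let $\beta=\alpha+6$. Fix a predicate
$$P(z)=z_1\oplus P'(z_2,\dots,z_d)\qquad\text{with}\qquad P(0^d)\neq P(1^d).$$
A *tuple* is an ordered list of $d$ distinct vertices, and a *hypergraph* is a collection of tuples. A hypergraph $\mathcal G$ on $[N]$ defines the function $f_{\mathcal G}(s)=(P(s_I))_{I\in\mathcal G}$ for $s\in\{0,1\}^N$.

**Assumption A.** *Let $\mathcal G$ consist of $N^\beta$ independent uniform tuples, and let $s$ be uniform. Every polynomial-time algorithm given $\mathcal G$ and $f_{\mathcal G}(s)$ finds a preimage with probability $o(1)$.*

This is the one-wayness of Goldreich's function [10] with polynomially many outputs. The standard candidate is the XOR-MAJ predicate with $d$ large compared with $\beta$ [11]. It meets our conditions when its XOR part has even length. The stronger pseudorandomness version of the assumption is used throughout [12].

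**Planted patterns.** Let $\mathcal R(n,p)$ include each tuple on $[n]$ independently with probability $p$. Throughout, $p=n^{\alpha-d}$. A *pattern* is a hypergraph on $[k]$, and a *random pattern* consists of $16^dk$ independent uniform tuples. The *planted distribution* adds to $\mathcal R(n,p)$ the image of a random pattern under a uniform injection $[k]\to[n]$.

For fixed $k$, let $\kappa(k)$ be the infimum of the exponents $c$ for which some randomized $O(n^c)$-time algorithm tells the two distributions apart. We require it to be correct with probability at least $0.9$ on each, for all large $n$.

**Assumption B.** *Weak form: $\kappa(k)$ is unbounded. Strong form: $\kappa(k)=\Omega(k)$.*

This is a fixed-$k$ version of the Decisional Unbalanced Expansion assumption of [9], with a larger constant ratio of planted tuples to vertices. The strong form says that exhaustive search is optimal up to a constant in the exponent. Lemma 7 gives evidence for it with exactly our parameters.

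*All proofs appear in the supplementary material.*

## 3 Learning over All Structures at Once

Let $\mathcal M_k$ be the polytope of families $\mu=(\mu_S)_{|S|\le k+1}$, where $\mu_S$ is a distribution on $\{0,1\}^S$ and the distributions agree on intersections. Write $\phi_e(x,\mu)$ for the expectation of $\phi_e$ under $\mu_e$. The following standard fact [6] lets one linear program serve every graph of treewidth $k$.

**Lemma 1.** *For every $\mu\in\mathcal M_k$ and every graph $H$ of treewidth at most $k$, some distribution on multilabels agrees with $\mu$ on all nodes and all edges of $H$.*

Let $\nu=2\lceil2\ln\ell\rceil$. The learner keeps a vector $\theta_e$ for each pair $e$, initially zero, and processes an example as follows.

1. Set $\mathbf u_e=\|\theta_e\|^{\nu-2}\theta_e$.
2. Find a vertex $\mu$ of $\mathcal M_k$ that maximizes $\sum_e\langle \mathbf u_e,\phi_e(x,\mu)\rangle$.
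3. Predict for each label its more probable value under $\mu$.
4. If any label is wrong, add $\phi_e(x,\mathbf y)-\phi_e(x,\mu)$ to each $\theta_e$.

**Theorem 2.** *On any sequence of examples, for every ensemble of width $k$ and every $\gamma>0$, the number of wrongly predicted multilabels is at most*
$$4\sum_j\mathcal L^\gamma(x_j,\mathbf y_j)+\frac{22\,\nu}{\gamma^2}.$$
*The running time is polynomial in $\ell^k$ and the size of the data. If the graphs are given with tree decompositions, the same bound is achieved in time polynomial in $2^k$, $\ell$, $T$ and the size of the data.*

Stopping at a uniformly random one of $m$ independent examples gives expected 0/1 loss at most $4\,\mathbf E\mathcal L^\gamma+22\nu/(\gamma^2m)$. So there is a weak learner for width $k$ with running time $\ell^{O(k)}$. For $k=1$ it competes, in terms of the loss (1), with all ensembles of spanning trees in polynomial time.

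## 4 Hiding a Network of Small Treewidth

In this section $k\ge2^d+d$ is fixed. As $n$ and $N$ grow, implied constants may depend on $k$ and $d$.

### 4.1 From cores to networks

A *core* of a hypergraph is a nonempty vertex set $U$ such that, for every $s$, the values $P(s_I)$ on the tuples $I$ inside $U$ determine $s_U$. A core remains a core when tuples are added.

**Lemma 3.** *A random pattern contains a core with probability at least $1-2(2/e)^k$.*

Call a hypergraph *$k$-covered* if every vertex lies in a core of size at most $k$. Someone who knows these cores can invert $f_{\mathcal G}$ piece by piece. The next lemma turns that procedure into a network whose training data can be produced without knowing the cores.

**Lemma 4.** *Let $N$ be large and $\ell=N^{2\beta+1}$. To every hypergraph $\mathcal G$ on $[N]$ with at most $N^\beta$ tuples we can associate a distribution $D_{\mathcal G}$ with the following properties.*

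1. *Given only $\mathcal G$, an example can be sampled in time $O(\ell^2)$.*
2. *The input is $x=(f_{\mathcal G}(s),r)$ for uniform $s,r\in\{0,1\}^N$. All but $O(\ell/N)$ labels, in known positions, equal $\langle r,s\rangle \bmod 2$. We call these the parity labels.*
3. *If $\mathcal G$ is $k$-covered, a single network of width $k$ separates $D_{\mathcal G}$ at scale $\ell^{-2}$.*

### 4.2 From one planted pattern to many

Under Assumption A, no efficient learner predicts the parity labels when $\mathcal G$ is random. After about $N\ln N$ patterns with cores are planted, $\mathcal G$ is $k$-covered and a weak learner must predict them. On average, then, one planted pattern raises the learner's success probability by $\Omega(1/(N\ln N))$.

This change is far too small to contradict Assumption B directly. We amplify it by placing the instance to be tested inside a larger random hypergraph and averaging over everything outside it. The next lemma shows that the remaining fluctuation is smaller than the effect of one pattern. Write $\mathcal G|_S$ for the tuples of $\mathcal G$ inside $S$.

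**Lemma 5.** *Let $N=\lceil n^{d/(d-6)}\rceil$ and $\mathcal G\sim\mathcal R(N,p)$. Let $Z(\mathcal G)\in[0,1]$ be invariant under the permutations of $[N]$ that fix $1,\dots,k$. Then*
$$\operatorname{Var}\Big(\mathbf E\big[Z(\mathcal G)\,\big|\,\mathcal G|_{[n]}\big]\Big)=O(N^{-3}).$$

These lemmas give the main result.

**Theorem 6.** *Suppose Assumption A holds, and let $k\ge2^d+d$. If single networks of width $k$ have a weak learner with running time $O(\ell^c)$, then*
$$c\ \ge\ \frac{\kappa(k)}{7d}.$$
*Consequently, with the weak form of Assumption B, no weak learner runs in time $f(k)\,\mathrm{poly}(\ell)$ for any function $f$. With the strong form, the optimal running time is $\ell^{\Theta(k)}$.*

The last lemma of this section shows that low-degree statistics, which include counts of small subhypergraphs, do not refute the strong form of Assumption B.

**Lemma 7.** *There is a constant $C=C(d)$ such that a random pattern has the following property with probability at least $1-4C/k$. For every polynomial $g$ of degree at most $k/(2C)$ in the tuple indicators, planting this pattern changes the mean of $g$ by at most $O(n^{-1/2})$ times its standard deviation under $\mathcal R(n,p)$.*

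## 5 Ensembles of Two Networks

For ensembles, a gap between known and unknown structure also follows from Learning With Errors (LWE) [16]. We use the form with a short secret [17].

Let $q$ be the least prime above $\lambda^6$. Let $\chi$ be the Gaussian of standard deviation $\lambda$, rounded to integers and conditioned on $[-\lambda^2,\lambda^2]$. For a secret $s\sim\chi^\lambda$, an LWE sample is $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^\lambda$ and $e\sim\chi$.

**Assumption C.** *No algorithm using $2^{O(\sqrt\lambda\log\lambda)}$ time and samples distinguishes LWE samples from uniform ones with constant advantage.*

The best known attacks take time exponential in $\lambda$.

**Theorem 8.** *Under Assumption C, there is no polynomial-time weak learner for ensembles made of one spanning tree and one network of treewidth at most $\log_2\ell$.*

By Theorem 2, this class is learnable in polynomial time when its graphs and their tree decompositions are given. The proof of Theorem 8 uses sparse dependencies among subexponentially many samples, as Yu and Zhang [18] do for noisy parities.

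## 6 Conclusion

A margin makes an unknown output graph cheap in examples. Under Assumption A and the strong form of Assumption B, it does not make the graph cheap in time: the base of the exponential in the treewidth rises from a constant to the number of labels. Under the same assumptions, no sampling scheme, regularizer or other choice of predictor avoids this cost on all separable distributions. The hard distributions are artificial, so the result does not conflict with the empirical success of random trees in [1]. It remains open whether the bound for a single network follows from LWE alone.

---

# Supplementary Material

## Lemma 1

*Proof.*  Root a tree decomposition of $H$ whose bags have at most $k+1$ nodes. Sample the root bag from $\mu$. Sample each further bag from $\mu$, conditioned on its intersection with its parent. This intersection contains all of the bag's previously sampled nodes. By induction, each bag $S$ has marginal $\mu_S$. Every node and every edge lies in a bag. $\square$

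## Theorem 2

*Proof.* Let $\|\theta\|_\nu=(\sum_e\|\theta_e\|^\nu)^{1/\nu}$. Consider a round with a mistake, and let $g_e=\phi_e(x,\mathbf y)-\phi_e(x,\mu)$ be its update.

Two probability vectors are at distance at most $\sqrt2$. Hence $\|g\|_\nu^2\le2\ell^{4/\nu}\le 5.5$. Also $\langle\mathbf u,g\rangle\le0$, because $\mathbf y$ defines a point of $\mathcal M_k$.

*Growth of $\theta$.* Put $Y(t)=\sum_e\|\theta_e+tg_e\|^\nu$ and $\Psi=\frac12Y^{2/\nu}$. Where $Y>0$, concavity of $Y\mapsto Y^{2/\nu}$ and Hölder's inequality give
$$\Psi''\le\tfrac1\nu Y^{2/\nu-1}Y''\le(\nu-1)Y^{2/\nu-1}\sum_e\|\theta_e+tg_e\|^{\nu-2}\|g_e\|^2\le(\nu-1)\|g\|_\nu^2 .$$
If $Y$ vanishes somewhere, then $\Psi$ is quadratic with $\Psi''=\|g\|_\nu^2$, and the bound still holds. The derivative $\Psi'(0)$ is a nonnegative multiple of $\langle\mathbf u,g\rangle$, so it is at most zero. After $M$ mistakes we therefore have $\|\theta\|_\nu^2\le5.5\,\nu M$.

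*Progress.* Write the score of the ensemble as $\sum_e\langle\mathbf u^*_e,\phi_e\rangle$. Two applications of Cauchy–Schwarz give
$$\sum_e\|\mathbf u_e^*\|\le\sum_t\|\mathbf w_t\|/\sqrt T\le1 .$$
Hence $\langle\mathbf u^*,\theta\rangle\le\|\theta\|_\nu$.

Applying Lemma 1 to each $H_t$ yields consistent distributions $\mathbf Q$. A mistake implies $\pi(\mathbf Q,\mathbf y)\ge\frac12$, so (1) gives
$$\langle\mathbf u^*,g\rangle\ge\gamma\big(\tfrac12-\mathcal L^\gamma(x,\mathbf y)\big).$$
The hinge loss is nonnegative. If $L$ is its total, summing over the mistakes gives
$$\frac M2-L\le\frac{\sqrt{5.5\,\nu M}}\gamma\le\frac M4+\frac{5.5\,\nu}{\gamma^2},$$
which is the stated bound.

*Running time.* The linear program has size $\ell^{O(k)}$, and so do the bit lengths of its vertices. Since $\nu$ is even, all numbers are rational and of polynomial length.

If the decompositions are given, keep only the edges of the ensemble. Replace $\mathcal M_k$ by the polytope with one distribution per bag, with agreement between adjacent bags and equal one-label marginals across members. We may assume that each member has at most $\ell$ bags, so there are at most $2^{k+1}\ell T$ variables. The rest of the proof is unchanged. $\square$

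## Lemma 3

*Proof.* Consider two properties of a pattern.

- (a) For every set $R$ with $k/8\le|R|\le7k/8$, some tuple has its first vertex in $R$ and all its other vertices outside $R$.
- (b) Every set of at least $k/8$ vertices contains a tuple.

Since $k\ge16d$, a uniform tuple serves a given set with probability at least $16^{-d}$ in either case. By a union bound, both properties hold except with probability $2\cdot2^ke^{-k}$. Assume that they hold.

Start with $U=[k]$. While $U$ is not a core, choose distinct $s,s'\in\{0,1\}^U$ with equal predicate values on all tuples inside $U$, and remove from $U$ the vertices where they differ. Suppose that the set $R$ of all removed vertices reaches size $k/8$, and consider the first step at which it does.

If $|R|\le7k/8$, take the tuple given by (a). At the step that removed its first vertex, the tuple was inside $U$, and the two assignments differed on it only in the first position. Their predicate values were then different, a contradiction.

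If $|R|>7k/8$, the last step removed more than $3k/4$ vertices. On at least $3k/8$ of them, $s$ is constant and $s'$ is the opposite constant. By (b), these vertices contain a tuple. This contradicts $P(0^d)\ne P(1^d)$.

So fewer than $k/8$ vertices are ever removed, and the process stops at a core. $\square$

## Lemma 4

*Proof.* **The distribution.** Draw $s$ and $r$, and set $x=(f_{\mathcal G}(s),r)$. To obtain $\varphi(x)$, write $x$ with entries $\pm1$, pad it with ones to length $N^{2\beta}$, and divide by $N^\beta$. Let $b_i=r_1s_1\oplus\dots\oplus r_is_i$.

A *check* consists of a list of variables, called its scope, and a condition on them that depends on one input bit. We use the following checks.

- For $I\in\mathcal G$: the scope is $s_I$ and the condition is $P(s_I)=x_I$.
- For $i\ge2$: the scope is $(b_{i-1},s_i,b_i)$ and the condition is $b_i=b_{i-1}\oplus r_is_i$.
- For $i=1$: the scope is $(s_1,b_1)$ and the condition is $b_1=r_1s_1$.

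The *quantities* are the bits $s_i$, the bits $b_i$, and, for each check and each assignment $z$ to its scope, the indicator that the scope equals $z$. There are $O(N^\beta)$ quantities.

The multilabel lists each quantity exactly $K=(d+2)N^\beta$ times. All remaining positions hold $b_N$, and these are the parity labels. No core has been used, and properties 1 and 2 hold.

Now suppose that $\mathcal G$ is $k$-covered. We build a nonnegative integer penalty that vanishes only at the true multilabel.

**Gadgets.** Take a check, labels $v_1,\dots,v_a$ for its scope, and a previously unused label $u_z$ for each of its indicators. The *gadget* for the check has penalty
$$\Big(\sum_zu_z-1\Big)^2+\sum_zu_z\Big(\sum_j\mathbf 1[v_j\ne z_j]+\mathbf 1[z\text{ violates the condition}]\Big).$$
This is zero exactly when $v$ satisfies the condition and $u$ is the indicator vector of $v$. Each term involves at most two labels and is affine in one input bit.

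**Units.** To make a *unit for vertex $i$*, choose a core $U\ni i$ with $|U|\le k$. Take an unused label for each $s_j$ with $j\in U$. On these labels, place a gadget for every tuple of $\mathcal G$ inside $U$. Because $U$ is a core, the penalty of the unit vanishes exactly when all of its labels are correct. Its label for $s_i$ is called its *port*.

**Assembly.** For each $I\in\mathcal G$, make a new unit for each vertex of $I$, and place the gadget for $I$ on the $d$ ports. Next, make one more unit for each $i\in[N]$, take one label for each $b_i$, and join these labels and the new ports by the $N$ parity gadgets. If all penalties vanish, the ports are correct, and hence so is every label used so far.

Each quantity has been used at least once. It has been used at most once in each unit and at most once outside the units, so at most $dN^\beta+N+1\le K$ times. Thus we never run out of labels.

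Attach each remaining label to a used label of the same quantity, with penalty $1$ for disagreement. The total penalty $V$ is now $0$ at the true multilabel and at least $1$ at every other.

**Treewidth.** Give each gadget a bag containing its labels, of which there are at most $2^d+d\le k$. Give each unit a central bag containing its labels for $s_U$. Join the central bag to the bags of the unit's own gadgets, and to the bag of the one outside gadget that uses its port. Join the parity gadgets in a path, and add a leaf bag for each attached label.

No two units share a label, so these bags form a forest in which the bags containing any given label are connected. Hence the graph $H$ of the penalty has treewidth below $k$, and $|H|\le k\ell$.

**Margin.** Place each one-label term on an edge of its own gadget. Up to an additive constant, $-V=\sum_{e\in H}\langle\mathbf u_e,\phi_e\rangle$. Each edge carries $O(1)$ terms, so $\|\mathbf u_e\|=O(N^\beta)$.

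Thus $-V$ equals $\langle\mathbf w,\hat\phi_H\rangle$ up to a constant, where $\mathbf w=\sqrt{|H|}\,\mathbf u$ has norm $O(|H|N^\beta)=O(\ell^{3/2})$. After normalizing $\mathbf w$, the margin is at least $\ell^{-2}$ for large $N$. $\square$

## Lemma 5

*Proof.* The choice of $N$ gives
$$\frac nN\le N^{-6/d}\qquad\text{and}\qquad N^dp=n^\alpha\Big(\frac Nn\Big)^d\le2^dn^\alpha N^6=o(N^\beta).\tag{2}$$

Call a tuple *heavy* if more than $d/2$ of its vertices lie in $[k]$. The probability that $\mathcal G$ contains a heavy tuple is $O(N^{d/2}p)=O(N^{\beta-d/2})=O(N^{-3})$.

Let $Z'$ be the value of $Z$ after all heavy tuples are deleted. It has the same invariance as $Z$, and $\mathbf E(Z-Z')^2=O(N^{-3})$. Conditional expectation is a contraction in $L_2$, so it suffices to prove the lemma for $Z'$.

Expand $Z'=\sum_A\hat Z_A\,\xi_A$ in the orthonormal basis
$$\xi_A=\prod_{I\in A}\frac{\mathbf 1[I\in\mathcal G]-p}{\sqrt{p(1-p)}},\tag{3}$$
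where $A$ ranges over sets of tuples that are not heavy. For any vertex set $S$,
$$\operatorname{Var}\big(\mathbf E[Z'\mid\mathcal G|_S]\big)=\sum_{A\ne\emptyset,\ A\text{ inside }S}\hat Z_A^2 .$$

By invariance, the left side is the same for all sets $S\supseteq[k]$ of size $n$. Average over these sets. A nonempty $A$ has at least $d/2$ vertices outside $[k]$, so it lies inside $S$ with probability at most $(n/N)^{d/2}\le N^{-3}$. Since $\sum_A\hat Z_A^2\le1$, the variance is at most $N^{-3}$. $\square$

## Theorem 6

We use the Goldreich–Levin theorem [14] in the following form. Let $s\in\{0,1\}^N$ and $z$ be jointly distributed, and let $r$ be uniform and independent of them. Suppose that a polynomial-time algorithm predicts $\langle r,s\rangle\bmod2$ from $(z,r)$ with probability at least $\frac12+\eta$, for a constant $\eta>0$. Then a polynomial-time algorithm computes from $z$ a list that contains $s$ with probability at least $\eta/4$.

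*Proof.* The learner outputs $\ell$ labels, so $c\ge1$. We stop it after its time bound on any distribution that violates its promise. Let $N$ be as in Lemma 5.

**Step 1: an experiment.** Given a hypergraph $\mathcal G$ on $[N]$, reject if it has more than $N^\beta$ tuples. Otherwise, permute its vertices uniformly and train the learner on the distribution of Lemma 4. Draw a fresh example, and accept if a uniformly chosen parity label is predicted correctly. The acceptance probability $a(\mathcal G)$ is invariant under permutations of $[N]$.

**Step 2: random hypergraphs.** We claim that for $\mathcal G\sim\mathcal R(N,p)$ and all large $n$,
$$\mathbf E\,a(\mathcal G)\le0.505.\tag{4}$$

Take an instance of Assumption A. Its tuples are distinct with probability $1-o(1)$, because $2\beta<d$. Draw an integer $m'$ distributed as the size of $\mathcal R(N,p)$. By (2), $m'\le N^\beta$ with probability $1-o(1)$. Keeping the first $m'$ tuples therefore gives $\mathcal G\sim\mathcal R(N,p)$ together with $f_{\mathcal G}(s)$, up to statistical distance $o(1)$.

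We can generate the training examples ourselves and use $(f_{\mathcal G}(s),r)$ as the fresh input. If (4) failed infinitely often, Goldreich–Levin would give a list containing $s$ with constant probability. Testing its members against the full instance would contradict Assumption A. This proves (4).

**Step 3: many planted patterns.** Fix a pattern $\Pi$ that contains a core, and let $J=\lceil2N\ln N\rceil$. Let $a_j(\mathcal G)$ be the mean of $a$ after adding to $\mathcal G$ the images of $\Pi$ under $j$ independent uniform injections.

With $J$ images, the probability that some vertex lies in no image of the core is at most $N(1-1/N)^J\le1/N$. By (2), the total number of tuples is at most $N^\beta$ with probability $1-o(1)$. Lemma 4 and the guarantee of the learner now give
$$\mathbf E\,a_J(\mathcal G)\ge0.51-o(1)\ge0.509 .$$

Put $\bar a_\Pi=\frac1J\sum_{j=0}^{J-1}a_j$ and $\tau=1/(1000J)$. By permutation invariance, adding $\Pi$ on $[k]$ has the same mean effect as adding a uniform image of it. The sum therefore telescopes, and (4) gives
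$$\mathbf E\,\bar a_\Pi(\mathcal G\cup\Pi)-\mathbf E\,\bar a_\Pi(\mathcal G)=\frac{\mathbf E\,a_J(\mathcal G)-\mathbf E\,a_0(\mathcal G)}J\ge4\tau.\tag{5}$$

**Step 4: the distinguisher.** For a hypergraph $\mathcal G_0$ on $[n]$, define
$$\Delta_\Pi(\mathcal G_0)=\mathbf E\big[\bar a_\Pi(\mathcal G)\ \big|\ \mathcal G|_{[n]}=\mathcal G_0\big]-\mathbf E\,\bar a_\Pi(\mathcal G).$$
Both terms are acceptance probabilities of experiments that we can run. With $J^3$ trials of each, Hoeffding's inequality gives an estimate of $\Delta_\Pi(\mathcal G_0)$ within $\tau/2$, with probability $1-o(1)$.

Compute this estimate for every pattern on $[k]$ that contains a core. The number of such patterns does not depend on $n$. Answer "planted" if some estimate exceeds $2\tau$.

**Step 5: correctness.** Suppose that $\mathcal G_0\sim\mathcal R(n,p)$. Each $\Delta_\Pi(\mathcal G_0)$ has mean zero, and by Lemma 5 its variance is $O(N^{-3})=o(\tau^2)$. By Chebyshev's inequality, all of these values are at most $\tau$ with probability $1-o(1)$. The answer is then correct.

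Suppose instead that a pattern $\Pi$ containing a core was planted. By invariance, we may assume that it was planted on $[k]$ by the identity map. Apply Lemma 5 to $Z(\mathcal G)=\bar a_\Pi(\mathcal G\cup\Pi)$. Together with (5), it shows that $\Delta_\Pi(\mathcal G_0)$ has mean at least $4\tau$ and variance $o(\tau^2)$. So it is at least $3\tau$ with probability $1-o(1)$, and the answer is again correct. By Lemma 3, the planted pattern contains a core with probability above $0.99$.

**Step 6: running time.** We have $\ell\le N^d$, so one trial takes time $O(N^{d(c+2)})$. There are $O(N^4)$ trials, and $N\le n^2$. The total is $O(n^{8+2d(c+2)})=O(n^{7dc})$. Hence $\kappa(k)\le7dc$.

The two consequences follow from this inequality and Theorem 2. $\square$

## Lemma 7

*Proof.* Suppose that some $j$ tuples of the random pattern cover at most $(d-2)j$ vertices. Then at least $2j$ of their $dj$ entries repeat an earlier entry. Each entry does so with conditional probability at most $2dj/k$. This event therefore has probability at most
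$$\binom{16^dk}{j}2^{dj}\Big(\frac{2dj}k\Big)^{2j}\le\Big(\frac{Cj}k\Big)^j,\qquad C=12d^2\,32^d .$$
The sum over $1\le j\le k/(2C)$ is at most $4C/k$. Fix a pattern $\Pi$ for which none of these events occurs, and let $\sigma$ be the random injection.

Use the basis (3) on $[n]$. The planted mean of $\xi_A$ is $\Pr(A\subseteq\sigma\Pi)\,((1-p)/p)^{|A|/2}$. Let $v(A)$ be the number of vertices covered by $A$. Summing over $1\le|A|\le k/(2C)$, the squares of these means total at most
$$\sum_A\Pr(A\subseteq\sigma\Pi)^2p^{-|A|}=\sum_{A\subseteq\Pi}\Pr(A\subseteq\sigma\Pi)\,p^{-|A|}\le\sum_{A\subseteq\Pi}\Big(\frac kn\Big)^{v(A)}n^{(d-\alpha)|A|}.$$
Here the equality uses symmetry. The right side is $O(1/n)$, because $v(A)\ge(d-2)|A|+1$ and $\alpha\ge2$. Cauchy–Schwarz completes the proof. $\square$

## Theorem 8

*Proof.* Let $\lambda$ be large. Put $h=\lceil\sqrt\lambda\rceil$ and $n_0=h(hq)^h+1$. Form pools numbered $0,\dots,\lambda$, each of $\lambda^2n_0$ rows, and call the first row of each pool its *leader*. Row $i$ holds an independent uniform vector $a_i\in\{0,\dots,q-1\}^\lambda$. The total number of rows is $R=2^{O(\sqrt\lambda\log\lambda)}$.

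**Sparse relations.** A *relation* is an identity $\sum_ic_ia_i=0$ over the integers, within one pool, with $c_i\in\{0,\pm1\}$ and between $1$ and $2h$ nonzero coefficients.

Since $\binom{n_0}h>(hq)^\lambda$, any $n_0$ rows have two different $h$-subsets with the same sum, and so support a relation. Thus fewer than $n_0$ rows of a pool belong to no relation. By symmetry, a given leader is such a row with probability below $\lambda^{-2}$. With probability $1-o(1)$, every pool therefore has a relation in which its leader has coefficient $1$. Call the rows *good* in that case.

**The distribution.** Index coordinates by $0,\dots,\lambda$. Let $\tilde a_i=(0,a_i)$, except that the leader of pool $j$ has $\lambda^3$ added to coordinate $j$. Draw a uniform bit $s_0$, and draw $s_1,\dots,s_\lambda$ and all $e_i$ from $\chi$. Define integers $x_i\in[0,q)$ and $t_i$ by
$$\langle\tilde a_i,s\rangle+e_i=x_i+qt_i .$$
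The input is $\varphi(x)=(1,x)/(q(R+1))$.

The labels encode the integers $s_j$, $e_i$ and $t_i$, a copy $s_{ij}=s_j$ for each row $i$, and the partial sums $p_{ij}=\sum_{j'\le j}\tilde a_{ij'}s_{j'}$. Each integer is written in offset binary with $O(\log\lambda)$ bits. For $s_j$, $s_{ij}$ and $e_i$, we use a common code whose values lie in $[-2\lambda^2,2\lambda^2]$.

Pad with *message labels* equal to $s_0$, up to $\ell=2^{\lceil C'\sqrt\lambda\log\lambda\rceil}$ for a large constant $C'$. Then $R\le\ell^{1/4}$, and a $1-o(1)$ fraction of the labels are message labels. Sampling requires no knowledge of the relations.

**The first network.** Suppose that the rows are good. The true labels satisfy, for each row $i$,
$$p_{ij}=p_{i,j-1}+\tilde a_{ij}s_{ij}\quad(0\le j\le\lambda),\qquad p_{i\lambda}+e_i=x_i+qt_i,\tag{6}$$
where $p_{i,-1}=0$. For each pool $j$, with its chosen relation $c$, they also satisfy
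$$\lambda^3s_j+\sum_ic_ie_i=\sum_ic_i(x_i+qt_i).\tag{7}$$

Let $V_1$ be the sum of the squared residuals of (6), of (7), and of the equations stating that each message label equals $s_0$. Up to a term that does not depend on the labels, $V_1$ is pairwise in the labels and affine in $x$.

Use one bag per equation. The bags of a row form a path. If the row occurs in (7), attach the last bag of that path to the bag of (7). Attach the message bags to the bag of (7) for pool $0$. This gives treewidth $O(h\log\lambda)\le\log_2\ell$.

**The second network.** Let $V_2$ count the bits in which the copies $s_{ij}$ differ from $s_j$. Its graph is a forest of stars, which we extend to a spanning tree by edges of weight zero.

**Separation.** Suppose that a labeling satisfies (7), and write $\delta$ for its deviation from the truth. Then
$$\lambda^3\,\delta s_j+\sum_ic_i\,\delta e_i\equiv0\pmod q .$$
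The first term has absolute value at most $3\lambda^5$, and the second at most $6h\lambda^2<\lambda^3$. Their sum is smaller than $q$ in absolute value, so it is zero, which forces $\delta s_j=0$.

Next, suppose that (6) holds for a row whose copies $s_{ij}$ are correct. Its partial sums are then correct. Moreover $\delta e_i=q\,\delta t_i$, which forces both deviations to vanish.

Now let $(Q_1,Q_2)$ be consistent, and put $v=\mathbf E_{Q_1}V_1+\mathbf E_{Q_2}V_2$. We bound the probability that each label is wrong.

1. Under $Q_1$, a message label or a bit of $s_j$ is wrong with probability at most $\mathbf E_{Q_1}V_1$.
2. Under $Q_2$, a bit of $s_{ij}$ is wrong only if the matching bit of $s_j$ is wrong or differs from it. By consistency, this has probability at most $v$.
3. Under $Q_1$, any other label of row $i$ is wrong only if $V_1\ge1$ or one of the row's $O(\lambda\log\lambda)$ copied bits is wrong. By consistency, this has probability at most $\lambda^2v$.

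Hence $v\ge\pi(\mathbf Q,\mathbf y)/\lambda^2$.

There are $O(\ell)$ penalty terms, and each contributes edge weights of norm at most $R\cdot\mathrm{poly}(\lambda)$. Each graph has at most $\ell\log_2\ell$ edges. So $(-V_1,-V_2)$ is realized by weights of total norm at most
$$\ell^{3/2}R\cdot\mathrm{poly}(\lambda)=o(\ell^2/\lambda^2).$$
After normalization, the ensemble separates the distribution at scale $\ell^{-2}$.

**The reduction.** We are given $R$ challenge samples $(a_i',b_i)$. Set $a_i=a_i'$, except that for the leader of each pool $j\ge1$ we subtract $\lambda^3$ from coordinate $j$ modulo $q$. The vectors $a_i$ remain independent and uniform.

Train the learner on examples that we generate ourselves. Draw a bit $s_0$. Form the fresh input by setting $x_i=b_i$ and adding $\lambda^3s_0$ modulo $q$ at the leader of pool $0$. Accept if a uniformly chosen message label is predicted to be $s_0$.

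For LWE samples, the fresh input has the training distribution, so we accept with probability at least $0.51-o(1)$. For uniform samples, everything the learner sees is independent of $s_0$, so we accept with probability $\frac12$. A polynomial-time learner thus gives a distinguisher with running time $\mathrm{poly}(\ell)=2^{O(\sqrt\lambda\log\lambda)}$, contrary to Assumption C. $\square$
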